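\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\begin{center}
{\Large\bf Convergence of adaptive primal dual hybrid gradient
algorithms without uniform estimates}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\hrule\medskip
\noindent{\bf Abstract.}
Xu and He recently introduced two adaptive primal dual hybrid gradient
algorithms for convex saddle point problems and proved that both converge to a
saddle point. Their proof, like the general theory of such methods, rests on
estimates that hold uniformly over the iterations. We give a short and
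self-contained proof that needs no such estimates. It uses one qualitative
fact: an accepted step either starts at a saddle point or moves strictly closer
to every saddle point. This fact is applied first to the iterates and then to
one of their cluster points, which still passes the acceptance test. No lower
bound on the correction step size, no summation and no limit in a variational
inequality is required. The second algorithm follows from the first by
symmetry. The proof also extends the range of the acceptance threshold from
$(0,1)$ to $(0,4)$, and the latter range is sharp.

\medskip
\noindent{\bf Keywords}: saddle point problem, primal dual hybrid gradient
algorithm, adaptive step size, Fej\'er monotonicity, global convergence
\medskip\hrule}

\section{Introduction}

We consider the saddle point problem
\begin{equation}\label{model}
 \min_{x\in\X}\max_{y\in\Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y),
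\end{equation}
with convex functions $\theta_1:\R^n\to\R$ and $\theta_2:\R^m\to\R$, closed
convex sets $\X\subseteq\R^n$ and $\Y\subseteq\R^m$, and a matrix
$A\in\R^{m\times n}$ of spectral norm $\|A\|$. The only further assumption is
that a saddle point exists.

The Arrow--Hurwicz method \cite{AHU}, or primal dual hybrid gradient algorithm
(PDHG) \cite{ZC}, alternates proximal steps in $x$ and $y$ with regularization
parameters $r$ and $s$. It can diverge for any constant choice of these
parameters \cite{HXY}. Chambolle and Pock \cite{CP} obtain convergence for
$rs>\|A\|^2$ by adding an extrapolation, and Malitsky and Pock \cite{MP} equip
that method with a line search. He and Yuan \cite{HY} instead treat the output
$\tilde w^k$ of the proximal steps as a prediction and correct it, in the manner
of the projection and contraction methods \cite{He,ST}.

Xu and He \cite{XH} make the latter scheme adaptive. One parameter is
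initialized from the average eigenvalue of $A^TA$ or $AA^T$, and is then tuned by
a test that involves only the current displacement $d^k=w^k-\tilde w^k$, where
$w^k=(x^k;y^k)$. Their main result \cite[Theorems 3.1 and 4.1]{XH} is that
$\{w^k\}$ converges to a saddle point, whichever variable is updated first. To
prove it, they bound one quadratic form in $d^k$ from below and another from
above, uniformly in $k$. These bounds keep the correction step size away from
zero and give a constant $C>0$ such that
\begin{equation}\label{uniform}
 \|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-C\|d^k\|^2
\end{equation}
for every saddle point $w^*$, in a fixed norm $\|\cdot\|_H$. Summation then
yields $d^k\to0$, and a passage to the limit in a variational inequality shows
that cluster points are saddle points.

The closest general results take a similar route. Giselsson
\cite[Propositions 6 and 7, Theorem 2]{G} bounds the step size by means of
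uniform strong monotonicity and Lipschitz constants of a kernel. B\`ui and
Combettes \cite[Theorem 4.2 and Remark 4.3]{BC} impose an asymptotic condition
and note that the same two constants imply it. Both proofs finish with the
closedness of the graph of a maximally monotone operator. As stated, both also
require a monotone kernel, which here would mean $rs\ge\|A\|^2/4$. The adaptive
test does not guarantee this.

The purpose of this paper is to show that the quantitative part of these
arguments can be omitted. In place of \eqref{uniform} we use only
\[
 \|w^{k+1}-w^*\|_H<\|w^k-w^*\|_H\qquad\text{whenever } d^k\ne0 .
\]
The idea is to regard one iteration as a function of the pair (iterate,
parameter). The acceptance test is a closed condition on this pair, so one more
step can be taken \emph{from a cluster point}. By continuity, that step cannot
decrease the distance to $w^*$. Hence the cluster point is a saddle point.

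Both ingredients have a history. The calculation for a single step is the usual
separating half-space argument \cite{He,ST,HY}, which is also used in \cite{XH}.
Combining strict descent with continuity at a cluster point is the principle
behind Zangwill's convergence theorem \cite{Z}, Eremin's theory of Fej\'er maps
(see \cite{VE}) and the paracontractions of Elsner, Koltracht and Neumann
\cite{EKN}. Our contribution is the observation that this principle applies to
the algorithms of \cite{XH}, although their tuning rule is discontinuous and a
step with a fixed parameter need not decrease the distance. No result of the
works cited above is used in the proofs.

Section \ref{sec2} recalls two elementary facts. Section \ref{sec3} proves
convergence of the dual primal algorithm, and Section \ref{sec4} deduces that of
the primal dual algorithm. Section \ref{sec5} examines the scope of the argument
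on a scalar example, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

The following properties of a proximal step are standard; see, e.g.,
\cite[Chapter 2]{RW}. We include the proof for completeness.

\begin{lemma}\label{prox}
Let $f:\R^l\to\R$ be convex and let $\Z\subseteq\R^l$ be nonempty, closed and
convex. For $b\in\R^l$ and $r>0$, let $p=p(b,r)$ be the minimizer over $\Z$ of
the strongly convex function $f(z)-b^Tz+\frac r2\|z\|^2$. Then
\begin{equation}\label{opt}
 f(p)-f(z)\le(b-rp)^T(p-z),\qquad\forall\,z\in\Z,
\end{equation}
and $p$ is a continuous function of $(b,r)$.
\end{lemma}

\begin{proof}
To get \eqref{opt}, compare the objective values at $p$ and $p+\lambda(z-p)$, use
the convexity of $f$, divide by $\lambda$ and let $\lambda\downarrow0$. Now let
$p'=p(b',r')$. Adding \eqref{opt} for $p$ with $z=p'$ to \eqref{opt} for $p'$
with $z=p$ gives $0\le(b-rp-b'+r'p')^T(p-p')$, whence
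$r\|p-p'\|\le\|b-b'\|+|r-r'|\,\|p'\|$. Thus $p\to p'$ as $(b,r)\to(b',r')$.
\end{proof}

We write $w=(x;y)$ and $\Omega=\X\times\Y$, and let $\Omega^*\ne\emptyset$ be the
set of saddle points of \eqref{model}. A point $w^*\in\Omega$ lies in $\Omega^*$
exactly when
\begin{equation}\label{saddle}
 \Phi(x^*,y')\le\Phi(x',y^*),\qquad\forall\,(x';y')\in\Omega .
\end{equation}
Indeed, the defining inequalities
$\Phi(x^*,y')\le\Phi(x^*,y^*)\le\Phi(x',y^*)$ imply \eqref{saddle}, and they are
its special cases $x'=x^*$ and $y'=y^*$.

\section{Adaptive dual primal hybrid gradient algorithm}\label{sec3}

In this section $s>0$ is fixed and $r$ is tuned. We also fix $r_a>0$,
$\gamma\in(0,2)$ and $\nu\in(0,4)$. The results of \cite{XH} concern
$\nu\in(0,1)$.

\subsection{The matrices and the iteration map}

Let
\begin{equation}\label{QH}
 Q_r=\begin{pmatrix}rI_n&0\\-A&sI_m\end{pmatrix},\qquad
 H=\begin{pmatrix}r_aI_n&0\\0&sI_m\end{pmatrix},\qquad
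 \|w\|_H^2=w^THw .
\end{equation}
For any pair $(w,r)\in\R^{n+m}\times(0,\infty)$, a point $T(w,r)$ is defined in
two steps.

\medskip\noindent
{\bf Prediction step.} Compute $\tilde w=(\tilde x;\tilde y)\in\Omega$ from
\begin{subequations}\label{pred}
\begin{align}
 \tilde y&=\arg\max\big\{\Phi(x,y')-\tfrac s2\|y'-y\|^2\;\big|\;y'\in\Y\big\},\\
 \tilde x&=\arg\min\big\{\Phi(x',\tilde y)+\tfrac r2\|x'-x\|^2\;\big|\;x'\in\X\big\},
\end{align}
\end{subequations}
and put
\[
 d=(u;v):=w-\tilde w,\qquad g:=Q_rd=(ru;\ sv-Au).
\]
{\bf Correction step.} If $d=0$, set $T(w,r)=w$. Otherwise $g\ne0$, because
$Q_r$ is invertible, and we set
\begin{equation}\label{corr}
 T(w,r)=w-\gamma\alpha H^{-1}g,\qquad \alpha=\frac{d^Tg}{g^TH^{-1}g}.
\end{equation}

This is the scheme (3.5)--(3.6) of \cite{XH}, whose correction matrix is
$H^{-1}Q_r$. If $p_1$ and $p_2$ denote the maps of Lemma \ref{prox} for
$(\theta_1,\X)$ and $(\theta_2,\Y)$, then \eqref{pred} reads
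\begin{equation}\label{predp}
 \tilde y=p_2(sy-Ax,\,s),\qquad \tilde x=p_1(rx+A^T\tilde y,\,r).
\end{equation}
In particular, \emph{$d$ and $g$ are continuous functions of $(w,r)$}.

\subsection{Algorithm}

We call the pair $(w,r)$ \emph{admissible} if it passes the test
\cite[(3.7)]{XH}, namely
\begin{equation}\label{test}
 \|Au\|^2\le\nu\,rs\,\|u\|^2 .
\end{equation}
Equivalently, $t(w,r)\le\nu$, where $t(w,r):=\|Au\|^2/(rs\|u\|^2)$ is read as $0$
when $u=0$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1} (Xu and He \cite{XH}). Choose $w^0\in\R^{n+m}$,
$r_{\rm ini}>0$, $\underline r>0$, $\mu\in(0,\nu)$ and $\theta>1/\nu$. Set
$r\gets r_{\rm ini}$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item While $t(w^k,r)>\nu$, set $r\gets\theta\,t(w^k,r)\,r$.
\item Set $r_k=r$ and $w^{k+1}=T(w^k,r_k)$.
\item If $t(w^k,r_k)\le\mu$ and $r>\underline r$, set
      $r\gets\max\{\frac23r,\underline r\}$.
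\end{enumerate}
\end{minipage}}
\end{center}

In \cite{XH} the constants $s$, $r_a$, $r_{\rm ini}$ and $\underline r$ are
computed from the spectra of $A^TA$ and $AA^T$. We allow arbitrary positive
values.

The algorithm is well defined. Each update in Step 1 multiplies $r$ by more than
$\theta\nu>1$ and produces the value
$\theta\|Au\|^2/(s\|u\|^2)\le\theta\|A\|^2/s$, so the loop ends, and it ends at an
admissible pair. An update in Step 3 decreases $r$, but not below $\underline r$.
Therefore
\begin{equation}\label{range}
 (w^k,r_k)\ \text{is admissible}\quad\text{and}\quad r_k\in J
 \qquad\text{for all }k,
\end{equation}
where
$J=\big[\min\{r_{\rm ini},\underline r\},\,\max\{r_{\rm ini},\theta\|A\|^2/s\}\big]$
is a compact interval in $(0,\infty)$. Nothing else about the tuning rule will
be used.

\subsection{Convergence analysis}

The analysis consists of one lemma about a single step, which is then used
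twice.

\begin{lemma}\label{step}
Let $(w,r)$ be admissible.
\begin{enumerate}
\item[\rm(i)] If $d=0$, then $w\in\Omega^*$.
\item[\rm(ii)] If $d\ne0$, then $\|T(w,r)-w^*\|_H<\|w-w^*\|_H$ for every
$w^*\in\Omega^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w'=(x';y')\in\Omega$. By \eqref{opt}, \eqref{predp} and $x=u+\tilde x$,
\begin{align*}
 \theta_1(\tilde x)-\theta_1(x')&\le(ru+A^T\tilde y)^T(\tilde x-x'),\\
 \theta_2(\tilde y)-\theta_2(y')&\le(sv-Au-A\tilde x)^T(\tilde y-y').
\end{align*}
In the sum of these inequalities the terms $\tilde y^TA\tilde x$ cancel, leaving
\begin{equation}\label{gap}
 \Phi(\tilde x,y')-\Phi(x',\tilde y)\le g^T(\tilde w-w').
\end{equation}

(i) If $d=0$, then $w=\tilde w\in\Omega$ and $g=0$, so \eqref{gap} is the saddle
point condition \eqref{saddle} for $w$.

(ii) Let $d\ne0$. Completing the square gives
\begin{equation}\label{sign}
 d^Tg=\Big(r\|u\|^2-\frac{\|Au\|^2}{4s}\Big)+s\Big\|v-\frac{Au}{2s}\Big\|^2>0 .
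\end{equation}
Indeed, if $u\ne0$ the first term is positive by \eqref{test} and $\nu<4$, and if
$u=0$ the sum equals $s\|v\|^2>0$. Hence $\alpha>0$. For $w'=w^*$ the left side
of \eqref{gap} is nonnegative by \eqref{saddle}, so $g^T(w-w^*)\ge d^Tg$.
Consequently,
\begin{align*}
 \|w-w^*\|_H^2-\|T(w,r)-w^*\|_H^2
 &=2\gamma\alpha\,g^T(w-w^*)-\gamma^2\alpha^2\,g^TH^{-1}g\\
 &\ge\gamma(2-\gamma)\,\alpha\,d^Tg>0 .\qedhere
\end{align*}
\end{proof}

The next theorem contains \cite[Theorem 3.1]{XH}.

\begin{theorem}\label{main}
For any $\gamma\in(0,2)$ and $\nu\in(0,4)$, the sequence $\{w^k\}$ generated by
Algorithm 1 converges to a saddle point of \eqref{model}.
\end{theorem}

\begin{proof}
By Lemma \ref{step}(ii), and because $T(w,r)=w$ when $d=0$, the $H$-distance from
$w^k$ to each saddle point is nonincreasing. Fix $w^*\in\Omega^*$ and let
$\ell=\lim_k\|w^k-w^*\|_H$. Since $\{w^k\}$ is bounded and $r_k\in J$, some
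subsequence $(w^{k_j},r_{k_j})$ converges to a pair $(w^\infty,r_\infty)$ with
$r_\infty>0$. This pair is admissible, because both sides of \eqref{test} are
continuous in $(w,r)$.

Suppose that $d\ne0$ at $(w^\infty,r_\infty)$. Then, near this pair, $T$ is given
by \eqref{corr} with a nonzero denominator and is therefore continuous. It
follows that
\[
 \|T(w^\infty,r_\infty)-w^*\|_H=\lim_{j\to\infty}\|w^{k_j+1}-w^*\|_H
 =\ell=\|w^\infty-w^*\|_H ,
\]
which contradicts Lemma \ref{step}(ii). So $d=0$ there, and
$w^\infty\in\Omega^*$ by Lemma \ref{step}(i). Thus $\|w^k-w^\infty\|_H$ is
nonincreasing. It tends to zero along a subsequence, and hence
$w^k\to w^\infty$.
\end{proof}

\begin{remark}\label{general}
The proof applies to any rule for choosing $r_k$ that ensures \eqref{range} with
some compact $J\subset(0,\infty)$. Moreover, it uses only two properties of
admissibility: the admissible pairs form a closed subset of
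$\R^{n+m}\times(0,\infty)$, and they satisfy $d^Tg>0$ whenever $d\ne0$. Any test
with these two properties may replace \eqref{test}.
\end{remark}

\section{Adaptive primal dual hybrid gradient algorithm}\label{sec4}

\subsection{Algorithm}

Algorithm 2 of \cite{XH} fixes $r>0$ and $s_a>0$, tunes $s$, and predicts in the
opposite order:
\begin{subequations}\label{pred2}
\begin{align}
 \tilde x&=\arg\min\big\{\Phi(x',y)+\tfrac r2\|x'-x\|^2\;\big|\;x'\in\X\big\},\\
 \tilde y&=\arg\max\big\{\Phi(\tilde x,y')-\tfrac s2\|y'-y\|^2\;\big|\;y'\in\Y\big\}.
\end{align}
\end{subequations}
With $d=(u;v)=w-\tilde w$ as before, it uses
\begin{equation}\label{data2}
 g=\begin{pmatrix}ru+A^Tv\\ sv\end{pmatrix},\qquad
 H=\begin{pmatrix}rI_n&0\\0&s_aI_m\end{pmatrix},\qquad
 t=\frac{\|A^Tv\|^2}{rs\|v\|^2}
\end{equation}
in the correction \eqref{corr} and in Steps 1--3, where $s$, $s_{\rm ini}$ and
$\underline s$ now take the place of $r$, $r_{\rm ini}$ and $\underline r$.

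\subsection{Convergence analysis}

The following theorem contains \cite[Theorem 4.1]{XH}. It needs no separate
analysis.

\begin{theorem}\label{main2}
For any $\gamma\in(0,2)$ and $\nu\in(0,4)$, the sequence $\{w^k\}$ generated by
Algorithm 2 converges to a saddle point of \eqref{model}.
\end{theorem}

\begin{proof}
The problem
\[
 \min_{y\in\Y}\max_{x\in\X}\ -\Phi(x,y)=\theta_2(y)-x^T(-A^T)y-\theta_1(x)
\]
has the form \eqref{model} with the matrix $-A^T$. Its saddle points are those of
\eqref{model} with the two blocks exchanged. Apply Algorithm 1 to it, with fixed
parameter $r$, tuned parameter $s$, and $s_a$ in place of $r_a$. Then
\eqref{pred} becomes \eqref{pred2}, the displacement is $(v;u)$, the vector $g$
is $(sv;\,ru+A^Tv)$, the matrix $H$ is $\operatorname{diag}(s_aI_m,rI_n)$, and
$t$ is as in \eqref{data2}. This is Algorithm 2 with the two blocks exchanged, so
Theorem \ref{main} applies.
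\end{proof}

\section{A scalar example}\label{sec5}

The proofs are now complete. This section shows that the bound $\nu<4$ is sharp,
and that the uniform estimate \eqref{uniform} is not implicit in our argument.

Take $\Phi(x,y)=-xy$ on $\R\times\R$, whose only saddle point is $0$, and let
$s=r_a=1$. Then $H=I$, and \eqref{pred} gives $\tilde y=y-x$ and
$\tilde x=x+\tilde y/r$. For $w=(2\varepsilon;\varepsilon)$ and $r=1/(4-\delta)$,
with $\varepsilon>0$ and $0\le\delta\le1$, we find
\[
 d=\varepsilon\,(4-\delta;\,2),\qquad g=\varepsilon\,(1;\,\delta-2),\qquad
 t=4-\delta,\qquad d^Tg=w^Tg=\delta\varepsilon^2,
\]
and therefore
\begin{equation}\label{example}
 \alpha=\frac{\delta}{1+(2-\delta)^2},\qquad
 \|w\|^2-\|T(w,r)\|^2=\gamma(2-\gamma)\,\alpha\,\delta\varepsilon^2 .
\end{equation}

\paragraph{Sharpness of the threshold.}
Let $\delta=0$, so that $t=4$ and $\alpha=0$. If $\nu\ge4>\mu$, then Algorithm 1
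started from $w^0=(2;1)$ and $r_{\rm ini}=1/4$ never changes $w$ or $r$, although
$w^0$ is not a saddle point. So Theorem \ref{main} fails for every $\nu\ge4$. The
number $4$ matches the condition $rs>\|A\|^2/4$ known for the corrected method
with constant parameters \cite{HY}.

\paragraph{Absence of a uniform estimate.}
Weaken the test by accepting every pair that satisfies either \eqref{test} or
$d^Tg\ge\|d\|^4$. By Remark \ref{general}, the proof of Theorem \ref{main} still
applies. For $\delta=\varepsilon\le1/400$ the pairs above are accepted, since
$\|d\|^4\le400\varepsilon^4\le\varepsilon^3=d^Tg$, and they lie in a compact
subset of $\R^2\times(0,\infty)$. However, \eqref{example} shows that
\[
 \alpha\to0\quad\text{and}\quad\frac{\|w\|^2-\|T(w,r)\|^2}{\|d\|^2}\to0
 \qquad\text{as }\varepsilon\to0 .
\]
Thus the proof covers a test whose accepted steps admit neither a positive lower
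bound on $\alpha$ nor a common constant $C$ in \eqref{uniform}.

\section{Conclusions}\label{sec6}

The convergence of both adaptive algorithms of Xu and He follows from the sign
condition \eqref{sign}, the optimality inequality \eqref{gap} and the continuity
of the proximal step. The proof needs no assumption beyond those of \cite{XH},
and it holds on the sharp range $\nu\in(0,4)$. Being qualitative, it gives no rate
of convergence, and it uses the finite dimension of \eqref{model}. For rates, or
in Hilbert spaces, estimates such as \eqref{uniform} remain the natural tool.

\end{document}
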